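# Exact symmetry and antisymmetry defects of support vector machines with arbitrary pairwise kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a support vector machine is trained on ordered pairs of objects, each presented in both orders with equal or opposite labels. A symmetric or antisymmetric optimal classifier is known to exist if the kernel is order-invariant (Brunner et al., 2012; Gnecco, 2016). We remove this hypothesis and determine what happens for every kernel. The relative distance of the optimal solution from the required parity is at most $(\rho-1)/(\rho+1)$, where $\rho$ is the least factor by which the centered kernel dominates its reversed copy. This constant is optimal for each individual kernel. We also prove a converse of the known theorem: for a continuous kernel and any one value of the penalty parameter, either of its two conclusions forces the centered kernel to be order-invariant. For approximately order-invariant kernels, we find the worst-case pointwise defect up to an absolute constant. For anisotropic Gaussian kernels in fixed dimension, we find it up to a logarithmic factor. The exact constant extends to compact groups, vector-valued outputs and arbitrary convex losses.

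## 1. Introduction

A kernel method selects its predictor by minimizing an empirical loss plus a Hilbert-space penalty. If the target is known to respect a transformation of the inputs, the simplest way to use this knowledge is to add the transformed examples to the training set. The loss then respects the transformation. The penalty need not, so the optimal solution may still violate the prior knowledge.

Learning from pairs is the basic instance. Whether two images show the same person does not depend on their order, whereas a preference is reversed with the order. For the soft-margin Support Vector Machine (SVM), (Gnecco, 2016, Theorem 1) shows that training on both orders enforces either property when the kernel is *order-invariant*, that is, unchanged if both of its arguments are reversed. The symmetric case is due to (Brunner et al., 2012). Experiments in (Gnecco, 2016) show failures for a kernel without this property. That work does not determine whether the hypothesis is necessary, or how large the failure can be.

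**Contributions.** We answer both questions. To each kernel we attach a number $c(K)\in[0,1]$, which vanishes for order-invariant kernels.

- The worst-case relative distance of the SVM solution from the required parity is exactly $c(K)$ (Theorem 1).
- The conclusions of (Gnecco, 2016, Theorem 1), although they concern only signs, hold if and only if $c(K)=0$ (Theorem 2).
- When $c(K)<1$, it is also the worst-case relative distance between the solutions obtained by doubling the training set and by symmetrizing the kernel (Theorem 3).
- Theorems 4 and 5 bound the worst-case pointwise defect from both sides, and Theorem 6 extends Theorem 1 to compact groups.

**Related works.** For kernels invariant under a larger group, the equivalence of data augmentation and kernel averaging is proved for regression in (Li et al., 2019, Theorem 4.1) and (Mei et al., 2021). A weaker sufficient condition for symmetric solutions of a quadratic program is that its matrix commute with an averaging matrix (Mladenov et al., 2016, Theorem 1). An analogous condition for neural networks appears in (Nordenfors et al., 2023). These results assume exact invariance or commutation, and give neither the converse nor the constants obtained here. Symmetrizations of arbitrary pairwise kernels are studied spectrally in (Pahikkala et al., 2015). Upper bounds on the effect of kernel perturbations on SVMs are given in (Cortes et al., 2010).

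Our proofs use three known tools. Monotonicity of subgradients is standard in stability analysis (Steinwart and Christmann, 2008). A strongly regularized SVM reduces to a difference of class means (Hastie et al., 2004). The angle between two subspaces determines the norm of the associated oblique projection (Szyld, 2006).

**Organization of the paper.** Section 2 states the problem, and Section 3 defines $c(K)$. Section 4 contains the main results. Section 5 treats approximately order-invariant kernels, and Section 6 treats linear and Gaussian kernels. Section 7 gives extensions, and Section 8 concludes. Proofs are collected in the Appendix.

## 2. The learning problem and the two constraints

An ordered pair of objects is represented by $x\in\mathbb R^n$, and the reversed pair by $Tx$. In (Gnecco, 2016), $T$ exchanges two blocks of individual features, fixes one block of group features, and negates another. We use only that $T$ is an orthogonal matrix with $T^2=I$ and $T\ne I$.

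Let $K(x,z)=\langle\phi(x),\phi(z)\rangle$, where $\phi$ maps $\mathbb R^n$ into a real Hilbert space. We call $K$ *smooth* if $\phi$ is continuously differentiable, as it is for polynomial and Gaussian kernels.

Set $\varepsilon=1$ for symmetric labels and $\varepsilon=-1$ for antisymmetric labels. A *sample* is a list $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$. Its *training set* consists of the $2m$ examples $(x_i,y_i)$ and $(Tx_i,\varepsilon y_i)$. Repetitions and fixed points of $T$ are allowed, since distinct objects may have equal features. With $\ell(t)=\max\{0,1-t\}$ and $C>0$, the SVM solves

$$\min_{w,\gamma}\ \frac12\|w\|^2+C\sum_{i=1}^m\Big[\ell\big(y_ig(x_i)\big)+\ell\big(\varepsilon y_ig(Tx_i)\big)\Big],\qquad g=\langle w,\phi(\cdot)\rangle+\gamma. \tag{1}$$

The arguments of $\ell$ are called *margins*. We write $\Lambda=2mC$.

We use the following standard facts (Burges and Crisp, 2000; Shawe-Taylor and Cristianini, 2004). An optimal solution exists, and $w$ is unique. The optimal biases form a closed interval, which is bounded if both labels occur in the training set. A pair $(w,\gamma)$ is optimal if and only if there are multipliers $\alpha_i,\alpha_i'\in[0,C]$ with

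$$w=\sum_iy_i\big(\alpha_i\phi(x_i)+\varepsilon\alpha_i'\phi(Tx_i)\big),\qquad \sum_iy_i(\alpha_i+\varepsilon\alpha_i')=0, \tag{2}$$

such that a multiplier equals $C$ when its margin is below $1$ and equals $0$ when its margin is above $1$. The same multipliers serve all optimal solutions. Hence a multiplier in $(0,C)$ makes the solution unique.

The symmetry or antisymmetry constraint on the classifier is

$$\operatorname{sgn}g(Tz)=\varepsilon\operatorname{sgn}g(z)\quad\text{for all }z, \tag{3}$$

with $\operatorname{sgn}0=0$. We say that it is *strictly violated* at $z$ if $\varepsilon g(z)g(Tz)<0$. For given $K$ and $C$, consider three properties:

- **(S)** for $\varepsilon=1$ and every sample, all optimal solutions satisfy (3);
- **(S′)** for $\varepsilon=1$ and every sample, some optimal solution satisfies (3);
- **(A)** for $\varepsilon=-1$ and every sample, some optimal solution satisfies (3).

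In these terms, (Gnecco, 2016, Theorem 1) states that $K(Tx,Tz)\equiv K(x,z)$ implies (S) and (A).

The *pointwise defect* of $g$ is $\Delta(g)=\sup_z|g(z)-\varepsilon g(Tz)|$. For $\varepsilon=1$ it does not depend on the bias. For $\varepsilon=-1$, all pointwise bounds below refer to the midpoint of the interval of optimal biases.

## 3. Preliminaries: the asymmetry constant of a pairwise kernel

Adding a constant vector to $\phi$ changes neither $w$ nor the optimal decision functions, because the bias absorbs it. In Sections 3, 4 and 7.2 we therefore take $\phi(0)=0$. This replaces $K$ by the *centered kernel*

$$K_0(x,z)=K(x,z)-K(x,0)-K(0,z)+K(0,0).$$

Let $E$ be the closed span of the vectors $\phi(x)$. Put

$$s(x)=\tfrac12\big(\phi(x)+\phi(Tx)\big),\qquad a(x)=\tfrac12\big(\phi(x)-\phi(Tx)\big),$$

and let $\mathcal S$ and $\mathcal A$ be the respective closed spans. The *asymmetry constant* is the cosine of the minimal angle between them:

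$$c(K)=\sup\{\langle u,v\rangle:\ u\in\mathcal S,\ v\in\mathcal A,\ \|u\|\le1,\ \|v\|\le1\}. \tag{4}$$

It can be read off from the kernel. The formula is of the same type as the classical Wielandt inequality.

**Lemma 1** *Let $\rho\in[1,\infty]$ be the least number $\rho\geq1$ for which $\rho K_0(x,z)-K_0(Tx,Tz)$ is positive semi-definite, with $\rho=\infty$ if there is none. Then*

$$c(K)=\frac{\rho-1}{\rho+1},$$

*where the right side is $1$ for $\rho=\infty$. In particular, $c(K)=0$ if and only if $K_0$ is order-invariant.*

To treat both signs together, we write

$$p(x)=\tfrac12\big(\phi(x)+\varepsilon\phi(Tx)\big),\qquad q(x)=\tfrac12\big(\phi(x)-\varepsilon\phi(Tx)\big),$$

with closed spans $U$ and $V$. Thus $(U,V)=(\mathcal S,\mathcal A)$ for $\varepsilon=1$, and $(U,V)=(\mathcal A,\mathcal S)$ for $\varepsilon=-1$. We have

$$g(z)-\varepsilon g(Tz)=2\langle w,q(z)\rangle+(1-\varepsilon)\gamma. \tag{5}$$

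Since $q(0)=0$, the weight vectors of the functions with $g\circ T=\varepsilon g$ form the space $V^\perp$. The distance of $w$ from them is $\|P_Vw\|$, where $P_V$ is the orthogonal projection onto $V$.

## 4. The two methods of imposing the constraints, for an arbitrary kernel

### 4.1 Training on both orders

The earlier proofs produce multipliers with $\alpha_i=\alpha_i'$. These need not exist for a general kernel, and an inequality takes their place.

**Lemma 2** *Let $\phi$ be any feature map, centered or not. For an optimal solution of (1), put*

$$u=\sum_iy_i(\alpha_i+\alpha_i')p(x_i),\qquad v=\sum_iy_i(\alpha_i-\alpha_i')q(x_i).$$

*(a) One has $w=u+v$, $\langle w,v\rangle\le0$, and $\|w\|^2\le\Lambda$.*

*(b) If $\varepsilon=-1$, the midpoint bias satisfies $\min_i\langle w,q(x_i)\rangle\le-\gamma\le\max_i\langle w,q(x_i)\rangle$.*

**Theorem 1** *Let $K$ be any kernel, and let $\varepsilon\in\{\pm1\}$.*

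*(a) For every sample and every $C>0$, the optimal weight vector satisfies*

$$\|P_Vw\|\le c(K)\,\|w\|. \tag{6}$$

*Consequently, for every $z$,*

$$|g(z)-\varepsilon g(Tz)|\le 2c(K)\|w\|\cdot\begin{cases}\|a(z)\|,&\varepsilon=1,\\ \max_i\|s(z)-s(x_i)\|,&\varepsilon=-1.\end{cases}$$

*(b) For this $K$ and this $\varepsilon$, no smaller nonnegative constant makes (6) valid for all samples and all $C$.*

*(c) If $K$ is smooth, the constant is optimal for each fixed $C$ separately.*

The case $c(K)=0$ of part (a) contains (Gnecco, 2016, Theorem 1). Part (b) does not by itself give a converse, since a function without the required parity may still have signs that satisfy (3). The next theorem shows that this cannot happen for all samples.

**Theorem 2**

*(a) Let $K$ be continuous, and fix any $C>0$. Then (S), (A), and the condition $c(K)=0$ are equivalent.*

*(b) Let $K$ be arbitrary. Then $c(K)=0$ if and only if (S′) holds for all $C$, and also if and only if (A) holds for all $C$.*

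*(c) Let $K$ be smooth with $c(K)>0$, and fix any $C>0$ and $\varepsilon\in\{\pm1\}$. There are labels $y_1,\dots,y_m$ and a nonempty open set of inputs $(x_1,\dots,x_m)$ for which every optimal solution strictly violates (3) on a nonempty open set of test points.*

**Remark 1** Order-invariance of the centered kernel is thus necessary as well as sufficient. In particular, a continuous kernel enforces symmetry exactly when it enforces antisymmetry. By part (c), for smooth kernels the failure does not depend on repeated examples, and no rule for choosing among optimal biases avoids it.

### 4.2 Training with a balanced or skew-balanced kernel

The second method uses each pair in one order only, together with the kernel

$$\langle p(x),p(z)\rangle=\tfrac14\big(K_0(x,z)+\varepsilon K_0(Tx,z)+\varepsilon K_0(x,Tz)+K_0(Tx,Tz)\big).$$

It solves

$$\min_{\hat w,\hat\gamma}\ \frac12\|\hat w\|^2+2C\sum_i\ell\big(y_i(\langle\hat w,p(x_i)\rangle+\hat\gamma)\big), \tag{7}$$

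with $\hat\gamma=0$ imposed when $\varepsilon=-1$. Let $J$ and $\hat J$ be the optimal values of (1) and (7). For order-invariant kernels, the two methods have equal optimal values and, apart from the bias, equal decision functions (Brunner et al., 2012, Theorem 3; Gnecco, 2016, Theorem 2). This is contained in the case $c=0$ below.

**Theorem 3** *Let $c=c(K)<1$, and let $w$ and $\hat w$ solve (1) and (7). There is a unique $w^*\in E$ with $\langle w^*,\phi(\cdot)\rangle=\langle\hat w,p(\cdot)\rangle$, and*

$$\|w-w^*\|\le c\,\|w^*\|,\qquad \hat J\le J\le\frac{\hat J}{1-c^2}.$$

*The constant in the first inequality is optimal for every such kernel. If the kernel is smooth, it is optimal for each fixed $C$.*

## 5. Analysis of approximately order-invariant kernels

A kernel can be uniformly close to an order-invariant one and still have $c(K)=1$, as Section 6 shows. We therefore allow an additive error as well as a relative one. No centering is assumed here.

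For $\eta,\delta\in[0,1]$, call $K$ *$(\eta,\delta)$-order-invariant* if $K(x,x)\le1$ for all $x$ and

$$K(x,z)-K(Tx,Tz)=D_1(x,z)+D_2(x,z),$$

where $\eta K\pm D_1$ are symmetric positive semi-definite kernels and $|D_2|\le\delta$ everywhere. Put

$$\Psi=\min\big\{\eta\sqrt\Lambda+\Lambda\sqrt\delta,\ \sqrt\Lambda\big\}.$$

**Theorem 4** *Let $\varepsilon\in\{\pm1\}$ and $\eta,\delta\in[0,1]$.*

*(a) For every $(\eta,\delta)$-order-invariant kernel, every sample and every $C$, one has $\Delta(g)\le8\Psi$.*

*(b) For every $\Lambda\ge12$, there are a smooth $(\eta,\delta)$-order-invariant kernel and a problem (1) with this $\Lambda$ for which $\Delta(g)\ge\Psi/10$.*

**Remark 2** As $\Lambda\to\infty$, the worst-case defect tends to zero if and only if $\eta=o(\Lambda^{-1/2})$ and $\delta=o(\Lambda^{-2})$.

## 6. Linear and Gaussian kernels

The experiments in (Gnecco, 2016) use kernels $K_P(x,z)=x^\top Pz$. For positive definite $P$, Lemma 1 applies with $\rho=\lambda_{\max}(P^{-1}TPT)$. Theorem 1 then gives their exact worst-case asymmetry at every $C$. For example, if $T$ exchanges two coordinates and $P=\operatorname{diag}(1,2)$, then $c(K_P)=1/3$.

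Gaussian kernels behave differently. For positive definite $M$, let

$$K_M(x,z)=\exp\big(-\tfrac12(x-z)^\top M(x-z)\big),\qquad\theta=\lambda_{\max}(M^{-1}TMT)-1.$$

One has $\theta\ge0$, with equality exactly when $K_M$ is order-invariant.

**Theorem 5** *Let $\theta>0$ and $\varepsilon\in\{\pm1\}$.*

*(a) $c(K_M)=1$.*

*(b) Let $\theta\le1$, $\Lambda\ge1$ and $R=4n+8\log(2\Lambda/\theta^2)$. Taking the supremum over all problems (1) with kernel $K_M$ and this $\Lambda$,*

$$\frac{\theta\sqrt\Lambda}{50}\le\sup\Delta(g)\le8(R+1)\,\theta\sqrt\Lambda .$$

**Remark 3** By part (a) and Theorem 1(c), any mismatch of bandwidths allows solutions that are almost orthogonal, in feature space, to all functions of the required parity. By part (b), the pointwise defect is nevertheless almost linear in the mismatch.

## 7. Extensions

### 7.1 Extension to compact groups, vector-valued outputs and convex losses

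Let a compact group $G$, with Haar probability measure $d\sigma$, act continuously on a topological space $X$. Let $\pi$ be a continuous orthogonal representation of $G$ on $\mathbb R^k$. Let $\Phi(x)$ be a linear map from $\mathbb R^k$ to a Hilbert space, depending continuously on $x$.

Decision functions have the form $g(x)=\Phi(x)^*w+\gamma$ with $\gamma\in\Gamma$, where $\Gamma$ is $\{0\}$ or $\mathbb R^k$. Such a function is *equivariant* if $g(\sigma x)=\pi(\sigma)g(x)$. For convex $\ell_i:\mathbb R^k\to\mathbb R$, consider

$$\min_{w,\gamma}\ \frac12\|w\|^2+\sum_{i=1}^m\int_G\ell_i\big(\pi(\sigma)^{-1}g(\sigma x_i)\big)\,d\sigma. \tag{8}$$

This covers (1), as well as augmented support vector regression, ridge regression and multiclass logistic regression.

Put $\bar\Phi(x)=\int\Phi(\sigma x)\pi(\sigma)\,d\sigma$. Call a finite family $(z_j,\xi_j)\in X\times\mathbb R^k$ *admissible* if $\sum_j\xi_j\perp\Gamma$. Let $U$ and $V$ be the closures of the spaces of vectors

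$$\sum_j\bar\Phi(z_j)\xi_j\qquad\text{and}\qquad\sum_j\big(\Phi(z_j)-\bar\Phi(z_j)\big)\xi_j,$$

taken over admissible families. Define $c_G$ from $U$ and $V$ as in (4).

**Theorem 6**

*(a) The weight vectors of equivariant decision functions form $V^\perp$, and every optimal solution of (8) satisfies $\|P_Vw\|\le c_G\|w\|$.*

*(b) For every $\Phi$, no smaller nonnegative constant is valid for all problems (8). If $k=1$, this remains true when only hinge losses $\ell_i(t)=C\ell(y_it)$, $C>0$, are allowed.*

*(c) Every solvable problem (8) has an equivariant optimal solution if and only if $c_G=0$.*

**Remark 4** For larger groups, $c_G=0$ can be strictly weaker than invariance of the centered kernel. Let $G$ permute the coordinates of $\mathbb R^3$, let $\pi$ be trivial, and take $K_P$ with $P=I+dd^\top$ and $d=(1,-1,0)^\top$. This kernel is not invariant, but $c_G=0$ because $(1,1,1)^\top$ is an eigenvector of $P$. This is the phenomenon of fractional symmetry in (Mladenov et al., 2016).

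### 7.2 Extension to hard margins

The hard-margin problem minimizes $\|w\|$ subject to all margins being at least $1$. For symmetric labels, it admits a larger class of kernels. Let $\phi_*(x)$ be the point of the segment $[\phi(x),\phi(Tx)]$ nearest to $\phi(0)=0$.

**Theorem 7** *For $\varepsilon=1$, the hard-margin decision functions satisfy $g\circ T=g$ for every separable training set if and only if $\phi_*(x)\perp\mathcal A$ for all $x$.*

For example, take $n=1$, $Tx=-x$ and $\phi(x)=(\max\{x,0\}^2,\sqrt2\min\{x,0\}^2)$. Then $\phi_*(x)=x^2(2,\sqrt2)/3$ is orthogonal to $\mathcal A=\mathbb R(1,-\sqrt2)$, while $c(K)=1/3$. The finiteness of $C$ in Theorem 2 is therefore essential.

## 8. Conclusions

The constant $c(K)$ is the exact worst-case relative asymmetry of an SVM trained on both orders. Its vanishing characterizes the kernels for which the symmetry and antisymmetry theorems hold.

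Two refinements remain open. We have shown that (S′) at a single $C$ implies $c(K)=0$ for smooth kernels, but not for all continuous ones. The two bounds of Theorem 5(b) also differ by a factor of order $n+\log(\Lambda/\theta)$.

## Appendix: Proofs

Two facts are used repeatedly.

**(F1)** Let $\bar w=2C\sum_iy_ip(x_i)$, and assume $\sum_iy_i=0$ if $\varepsilon=1$. Suppose that some bias makes all margins of $\bar w$ at most $1$. Then $\bar w$ is the optimal weight vector, and the optimal biases are exactly those with this property. This is (2) with all multipliers equal to $C$.

**(F2)** Let $U,V$ have cosine $c<1$, in the sense of (4). Then $\|u+v\|^2\ge(1-c^2)\|u\|^2$ for $u\in U$ and $v\in V$. By the Riesz theorem, for each $w_0$ there is $w^*\in\overline{U+V}$ with

$$\langle w^*,u+v\rangle=\langle w_0,u\rangle,\qquad \|w^*\|^2\le\frac{\|w_0\|^2}{1-c^2}.$$

In particular, $w^*\perp V$ and $w^*-w_0\perp U$.

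**Proof of Lemma 1.** For a finite real combination, write $\sum_j\lambda_j\phi(z_j)=u+v$, with $u=\sum_j\lambda_js(z_j)$ and $v=\sum_j\lambda_ja(z_j)$. Then $\sum_j\lambda_j\phi(Tz_j)=u-v$. Since $s\circ T=s$ and $a\circ T=-a$, every pair $(u,v)$ in the two algebraic spans arises in this way.

Hence a number $\rho\ge1$ gives a positive semi-definite kernel exactly when $\|u-v\|^2\le\rho\|u+v\|^2$ for all such pairs, that is, when

$$-2(\rho+1)\langle u,v\rangle\le(\rho-1)(\|u\|^2+\|v\|^2).$$

This is equivalent to $c(K)\le(\rho-1)/(\rho+1)$, which proves the formula. If $c(K)=0$, then $\mathcal S\perp\mathcal A$, so $K_0$ is order-invariant. Conversely, order-invariance gives $\rho=1$. ∎

**Proof of Lemma 2.** (a) Substituting $\phi(x)=p(x)+q(x)$ and $\varepsilon\phi(Tx)=p(x)-q(x)$ in (2) gives $w=u+v$.

Let $t_i,t_i'$ be the two margins of the $i$-th pair. If $t_i>t_i'$, then $t_i>1$ or $t_i'<1$, so $\alpha_i\le\alpha_i'$. Thus $(\alpha_i-\alpha_i')(t_i-t_i')\le0$ in all cases. Summing and using (5),

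$$2\langle w,v\rangle+(1-\varepsilon)\gamma\sum_iy_i(\alpha_i-\alpha_i')\le0.$$

The second term vanishes, trivially for $\varepsilon=1$ and by (2) for $\varepsilon=-1$. Finally, (2) gives $\|w\|^2=\sum_i(\alpha_it_i+\alpha_i't_i')\le\Lambda$, because a positive multiplier has margin at most $1$.

(b) Put $\beta_i=\langle w,q(x_i)\rangle$. The two margins are $y_i\langle w,p(x_i)\rangle\pm y_i(\beta_i+\gamma)$. Their total loss is an even convex function of $\beta_i+\gamma$, so it is nondecreasing in $|\beta_i+\gamma|$.

Let $[\gamma_1,\gamma_2]$ be the optimal interval, and suppose that $\beta_i+(\gamma_1+\gamma_2)/2>0$ for all $i$. For small $t>0$ we then have $|\beta_i+\gamma_1-t|\le\beta_i+\gamma_2$ for all $i$. Hence $\gamma_1-t$ is optimal, a contradiction. The case in which all these numbers are negative is excluded in the same way. ∎

**Proof of Theorem 1.** Write $c=c(K)$ and $P=P_V$.

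(a) By Lemma 2,

$$\|Pw\|^2=\langle w,Pu\rangle+\langle w,v\rangle\le\|Pw\|\,\|Pu\|,$$

so $\|Pw\|\le\|Pu\|$. Also $\|Pu\|\le c\|u\|$ and $(I-P)w=(I-P)u$. Therefore

$$(1-c^2)\|Pw\|^2\le(1-c^2)\|Pu\|^2\le c^2\|(I-P)u\|^2=c^2\|(I-P)w\|^2,$$

which is (6). The pointwise bounds follow from (5) and Lemma 2(b).

(b) Assume $c>0$, so that $c=\sup_{0\neq u\in U}\|Pu\|/\|u\|$. Let $u=\sum_jn_jp(z_j)$ with integer $n_j$. Take $|n_j|$ copies of $(z_j,\operatorname{sgn}n_j)$. If $\varepsilon=1$, add examples at $0$ to balance the labels; they contribute $p(0)=0$. For small $C$, (F1) with zero bias gives $w=2Cu$. Positive multiples of such vectors are dense in $U$, which proves (b).

(c) Let $u=\sum_jt_jp(z_j)$ with real $t_j$, and let $Q$ be a closed ball centered at $0$ that contains all $z_j$. Rescale $u$ so that $|t_j|\le1$ and $|\langle2Cu,\phi\rangle|\le1/2$ on $Q$. Take the sample consisting of

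$$\Big(\frac{k+t_j}{N}z_j,\,+1\Big),\quad\Big(\frac kNz_j,\,-1\Big),\qquad\text{for all }j\text{ and }0\le k<N.$$

Its training set lies in $Q$. Since $p$ is continuously differentiable, as $N\to\infty$ the vector $\bar w$ of (F1) converges to

$$2C\sum_jt_j\int_0^1\frac{d}{d\tau}p(\tau z_j)\,d\tau=2Cu.$$

For large $N$, (F1) applies with zero bias. The optimal weight vectors thus approximate every direction in $U$. ∎

**Proof of Theorem 2.** If $c(K)=0$, Theorem 1(a) gives (S), (S′) and (A) for every $C$. Assume now that $c(K)>0$. In Steps 1–3, take $\varepsilon=1$ and fix $x_0,z$ with $\langle s(x_0),a(z)\rangle\ne0$. Recall that $s(0)=0$.

*Step 1: for continuous $K$, (S) fails at every $C$.* The segment $[0,x_0]$ contains arbitrarily close points $x_1,x_2$ with $\langle s(x_1)-s(x_2),a(z)\rangle\ne0$. Take the sample $(x_1,+1),(x_2,-1)$, for which $\bar w=2C(s(x_1)-s(x_2))$.

If the two points are close enough, then $|\langle\bar w,\phi\rangle|\le1/2$ on a fixed centered ball containing $x_0$ and $z$. By (F1), $\bar w$ is optimal together with $\gamma=-\langle\bar w,s(z)\rangle$. This solution has $g(z)=-g(Tz)\ne0$.

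*Step 2: for arbitrary $K$, (S′) fails at some $C$.* Let $\{x_1,x_2\}=\{x_0,0\}$, $u=s(x_1)-s(x_2)$ and $h=\langle u,\phi\rangle$. Then $h(z)\ne h(Tz)$. Put

$$h_+=\max\{h(x_1),h(Tx_1)\},\qquad h_-=\min\{h(x_2),h(Tx_2)\},$$

so that $h_+-h_-\ge\|u\|^2>0$. Choose $\tau\ne(h_++h_-)/2$ strictly between $h(z)$ and $h(Tz)$.

Exchanging $x_1,x_2$ and negating $\tau$ if necessary, assume $\tau>(h_++h_-)/2$. Replacing $x_2$ by $Tx_2$ if necessary, assume $h(x_2)=h_-$. Set $t=1/(\tau-h_-)$, so that $0<t(h_+-h_-)<2$.

Take $N$ copies of $(x_1,+1)$, take $N+1$ copies of $(x_2,-1)$, and let $C=t/(2N)$. Give all positive examples the multiplier $C$. For the negative examples there are two cases.

- If $h(Tx_2)=h_-$, give each of them $NC/(N+1)$. Then $w=tu$.
- Otherwise, give $C$ to each copy of $Tx_2$ and $(N-1)C/(N+1)$ to each copy of $x_2$. Then $w=tu+2Ca(x_2)$.

Choose $\gamma$ so that $g(x_2)=-1$. As $N\to\infty$, $g$ converges pointwise to $t(h-h_-)-1=t(h-\tau)$. For large $N$, the positive examples therefore have margins below $1$. The margin of $Tx_2$ equals $1$ in the first case and is below $1$ in the second.

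All optimality conditions hold, with a multiplier in $(0,C)$. So $g$ is the unique optimal decision function, and $g(z)g(Tz)<0$ for large $N$.

*Step 3: for smooth $K$, (S′) fails at every $C$.* The function $\langle s(\cdot),a(z)\rangle$ is not constant. Hence some directional derivative $d=\partial_\xi s(x)$ satisfies $\langle d,a(z)\rangle\ne0$. For real $t$, put

$$x_N=x+\frac{t\xi}{2CN},\qquad u_N=2CN\big(s(x_N)-s(x)\big)\longrightarrow td.$$

Suppose first that $\langle d,a(x)\rangle\ne0$. Choose $t$ with $t\langle d,a(x)\rangle=3/4$, and take $N$ copies of each of $(x_N,+1)$ and $(x,-1)$. With weight $u_N$ and bias $-\langle u_N,s(x)\rangle$, all margins tend to $\pm3/4$. By (F1), $w=u_N$ for large $N$.

Again by (F1), every optimal solution has $g(Tx)\ge-1$ and $g(x_N)\le1$. Independently of the bias, $g(x)-g(Tx)\to3/2$ and $g(x_N)-g(x)\to0$. Hence $g(x)\ge1/2-o(1)$ and $g(Tx)\le-1/2+o(1)$, which is a strict violation at $x$.

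Suppose next that $\langle d,a(x)\rangle=0$. Choose $t\ne0$ with $1/t$ strictly between $\langle d,\phi(z)-s(x)\rangle$ and $\langle d,\phi(Tz)-s(x)\rangle$. Take $N$ copies of $(x_N,+1)$ and $N+1$ copies of $(x,-1)$. Let

$$b_N=\frac{\langle u_N,a(x)\rangle}{2\|a(x)\|^2},$$

with $b_N=0$ if $a(x)=0$. Then $b_N\to0$.

Give the positive examples the multiplier $C$. Give the copies of $x$ and $Tx$ the multipliers $(NC+b_N)/(N+1)$ and $(NC-b_N)/(N+1)$, which lie in $(0,C)$ for large $N$. Then $w=u_N-2b_Na(x)$ is orthogonal to $a(x)$, so we can choose $\gamma$ with $g(x)=g(Tx)=-1$. Locally uniformly,

$$g\longrightarrow-1+t\langle d,\phi(\cdot)-s(x)\rangle .$$

The margins of the positive examples tend to $-1$. For large $N$, this is therefore the unique optimal solution, and it strictly violates (3) at $z$.

*Step 4: antisymmetric labels.* Let $\varepsilon=-1$. We claim that there are a sample and a point $z$ such that every optimal solution strictly violates (3) at $0$ or at $z$. This is claimed at some $C$ for arbitrary $K$, and at every $C$ for continuous $K$.

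Suppose the claim fails. Since $g(0)=\gamma$, any nonzero bias is a strict violation at $0$. So for every sample the bias $0$ is optimal, and it satisfies $g(z)g(Tz)\le0$ for all $z$. Equivalently,

$$|\langle w,s(z)\rangle|\le|\langle w,a(z)\rangle|\qquad\text{for every sample and every }z. \tag{9}$$

If $a(z)\ne0$, take $N$ copies of $(z,+1)$ with $2CN\|a(z)\|^2>1$. The multipliers $1/(2N\|a(z)\|^2)$ show that the unique solution is $w=a(z)/\|a(z)\|^2$, $\gamma=-\langle w,s(z)\rangle$. Hence

$$\langle a(z),s(z)\rangle=0\qquad\text{for all }z. \tag{10}$$

Consider first an arbitrary $K$, for which (9) is available at all $C$. By the proof of Theorem 1(b), it extends to all $w\in\mathcal A$. Thus $P_{\mathcal A}s(z)$ is a multiple of $a(z)$, and (10) makes it zero. This contradicts $c(K)>0$.

Now let $K$ be continuous and $C$ fixed. Fix $z$ and a closed centered ball $Q$ containing it. Put

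$$f(x)=\langle a(x),s(z)\rangle,\qquad k(x)=\langle a(x),a(z)\rangle .$$

By uniform continuity and (F1), there is $r>0$ with the following property. If $x_1,\dots,x_4\in Q$ satisfy $|x_1-x_2|\le r$ and $|x_3-x_4|\le r$, then the sample with labels $+,-,-,+$ has

$$w=2C\big(a(x_1)-a(x_2)-a(x_3)+a(x_4)\big).$$

By (9), equal increments of $k$ over two such pairs force equal increments of $f$. So there is a bounded odd function $\psi$ with

$$f(x_1)-f(x_2)=\psi\big(k(x_1)-k(x_2)\big)\qquad\text{for }x_1,x_2\in Q,\ |x_1-x_2|\le r.$$

If $a(z)=0$, then $k\equiv0$. Thus $f$ is locally constant on $Q$, and $f\equiv f(0)=0$.

Otherwise $k(0)=0<k(z)$. Some segment in $Q$ of length at most $r$ then has an image under $k$ that contains an interval $[t_0,t_0+\tau]$ with $\tau>0$. For $t,t'\ge0$ with $t+t'\le\tau$, choose points of this segment where $k$ equals $t_0$, $t_0+t$ and $t_0+t+t'$. They give $\psi(t+t')=\psi(t)+\psi(t')$.

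A bounded solution of Cauchy's equation on an interval is linear, so $\psi(t)=\kappa t$ on $[-\tau,\tau]$ for some $\kappa$. Hence $f-\kappa k$ is locally constant on $Q$, and it vanishes because it does so at $0$. Evaluating at $z$ and using (10) gives $\kappa=0$.

In both cases $f\equiv0$ on $Q$. As $z$ and $Q$ are arbitrary, $\mathcal S\perp\mathcal A$, a contradiction.

*Step 5: conclusion.* Steps 1 and 4 prove (a), and Steps 2 and 4 prove (b).

For (c), Steps 3 and 4 provide a training set containing both labels, and a finite set $Z$ such that every optimal solution strictly violates (3) somewhere on $Z$. Suppose that samples with the same labels converge to this one, each having an optimal solution with no strict violation on $Z$.

Along a subsequence the multipliers converge, and by (2) so do the weight vectors. The biases are bounded, because the optimal values are at most $\Lambda$ and both labels occur. The optimality conditions pass to the limit along a further subsequence. This gives an optimal solution with no strict violation on $Z$, a contradiction.

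The violation therefore persists for all nearby inputs. By continuity of $g$, it occurs on an open set of test points. ∎

**Proof of Theorem 3.** The vector $\hat w$ lies in $U$. Fact (F2) with $w_0=\hat w$ gives $w^*$, which is unique because the $\phi(x)$ span a dense subspace of $E$. With $r=w^*-\hat w\perp\hat w$,

$$\|r\|^2=\|w^*\|^2-\|\hat w\|^2\le c^2\|w^*\|^2\le\frac{c^2}{1-c^2}\|\hat w\|^2. \tag{11}$$

Let $F$ and $\hat F$ be the objectives of (1) and (7), minimized over the admissible biases. Both are $1$-strongly convex on $E$.

The two margins of the $i$-th pair in (1) have average $y_i(\langle w,p(x_i)\rangle+(1+\varepsilon)\gamma/2)$. Convexity of $\ell$ thus gives $F\ge\hat F$. Since $w^*\perp V$, the two margins of $(w^*,\hat\gamma)$ both equal the corresponding margin of $(\hat w,\hat\gamma)$ in (7). Hence

$$\hat J+\tfrac12\|r\|^2\ge F(w^*)\ge J+\tfrac12\|w^*-w\|^2,\qquad J\ge\hat J.$$

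Together with (11) and $\|\hat w\|^2\le2\hat J$, this proves the stated inequalities.

For optimality, suppose that $\|w-w^*\|\le c'\|w^*\|$ and $w\ne0$. Then $w^*\neq0$, and the sine of the angle between $w$ and $w^*$ is at most $c'$. Since $w^*\perp V$, we get $\|P_Vw\|\le c'\|w\|$. Parts (b) and (c) of Theorem 1 now apply. ∎

**Proof of Theorem 4.** (a) We have $\|q(z)\|\le1$. By (5) and Lemma 2,

$$\Delta(g)\le4\sup_z|\langle w,q(z)\rangle|\le4\sqrt\Lambda. \tag{12}$$

For finitely supported $\lambda:\mathbb R^n\to\mathbb R$, write $\phi(\lambda)=\sum_x\lambda(x)\phi(x)$, and extend kernels bilinearly. Polarization gives $|D_1(\lambda,\nu)|\le\eta\|\phi(\lambda)\|\|\phi(\nu)\|$. If $\lambda\circ T=\varepsilon\lambda$ and $\nu\circ T=-\varepsilon\nu$, then $(D_1+D_2)(\lambda,\nu)=2\langle\phi(\lambda),\phi(\nu)\rangle$. Therefore

$$|\langle\phi(\lambda),\phi(\nu)\rangle|\le\frac\eta2\|\phi(\lambda)\|\|\phi(\nu)\|+\frac\delta2\|\lambda\|_1\|\nu\|_1. \tag{13}$$

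The vectors $u,v$ of Lemma 2 have such representations with

$$\|\lambda\|_1+\|\nu\|_1\le\sum_i\big(\alpha_i+\alpha_i'+|\alpha_i-\alpha_i'|\big)\le\Lambda.$$

Put $b=\Lambda\sqrt{\delta/8}$. From $\langle w,v\rangle\le0$ and (13),

$$\|v\|^2\le-\langle u,v\rangle\le\tfrac\eta2\|u\|\|v\|+b^2,$$

so $\|v\|\le\frac\eta2\|u\|+b$. Since $\|u\|\le\|w\|+\|v\|$ and $\eta\le1$, it follows that $\|u\|\le2\|w\|+2b$. Applying (13) to $u$ and $q(z)$,

$$|\langle w,q(z)\rangle|\le\tfrac\eta2\|u\|+\tfrac{\delta\Lambda}2+\|v\|\le2\eta\|w\|+3b+\tfrac{\delta\Lambda}2\le2\eta\sqrt\Lambda+2\Lambda\sqrt\delta.$$

Together with (12), this proves (a).

(b) We first realize any finite list of pairs $(p_j,q_j)$ of vectors in $\mathbb R^3$ with $\|p_j\pm q_j\|\le1$. Choose points $z_j$ such that $0$, the $z_j$ and the $Tz_j$ are all distinct. Choose smooth functions $0\le\beta_j\le1$ with $\beta_j(z_j)=1$, such that the supports of all $\beta_j$ and $\beta_j\circ T$ are pairwise disjoint and avoid $0$. Set

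$$\phi(x)=\sum_j\big[\beta_j(x)(p_j+q_j)+\varepsilon\beta_j(Tx)(p_j-q_j)\big].$$

Then $p(z_j)=p_j$, $q(z_j)=q_j$, $\phi(0)=0$ and $K(x,x)\le1$. Moreover,

$$K(x,z)-K(Tx,Tz)=2\langle p(x),q(z)\rangle+2\langle q(x),p(z)\rangle,$$

whose modulus is at most $4\max_{j,k}|\langle p_j,q_k\rangle|$.

*Relative error.* Take unit vectors $\xi,\zeta$ with $\langle\xi,\zeta\rangle=\eta/3$. Let $(p_1,q_1)=(\xi/\sqrt\Lambda,0)$ and $(p_2,q_2)=(0,\zeta)$. For $u\in\mathbb R\xi$ and $v\in\mathbb R\zeta$ one has $4|\langle u,v\rangle|\le\eta\|u+v\|^2$, so the kernel is $(\eta,0)$-order-invariant.

Use the sample $(z_1,+1),(0,-1)$ with $C=\Lambda/4$. By (F1), $w=\sqrt\Lambda\,\xi/2$. For $\varepsilon=-1$, the midpoint bias is $0$ by Lemma 2(b). Hence $\Delta(g)\ge2\langle w,q_2\rangle=\eta\sqrt\Lambda/3$.

*Additive error.* Let $r^2=\min\{\delta,1/\Lambda\}/10$ and $C=\Lambda/6\ge2$. With $e_1,e_2,e_3$ the standard basis, take the test pair $(p_0,q_0)=(0,(e_2-e_1)/\sqrt2)$.

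For $\varepsilon=1$, let $(p_1,q_1)=(r(e_1+e_2),2re_1)$. Use $(z_1,+1)$ twice, with $(\alpha,\alpha')=(C/4,3C/4)$, and $(0,-1)$ once, with $(\alpha,\alpha')=(C,C)$. Then $w=2Cre_2$. With $\gamma=1-2Cr^2$, the positive examples have margin $1$, and the negative ones have margin $2Cr^2-1<1$.

For $\varepsilon=-1$, let

$$(p_1,q_1)=(\tfrac12e_3,\,2re_1),\quad(p_2,q_2)=(\tfrac12e_3,\,-2re_1),\quad(p_3,q_3)=\big(r(e_1+e_2)-(\tfrac12-\tfrac1C)e_3,\,0\big).$$

Label $z_1,z_2,z_3$ by $+1$, with multipliers $(C/4,3C/4)$, $(3C/4,C/4)$ and $(C,C)$. Then $w=2Cre_2+2e_3$. With $\gamma=0$, the first two pairs have margins $1$, and the third has margins $2Cr^2-1+2/C<1$.

In both cases the optimality conditions hold and the solution is unique. The kernel is $(0,\delta)$-order-invariant, because $4\max|\langle p_j,q_k\rangle|=8r^2\le\delta$. Also

$$\Delta(g)\ge2\langle w,q_0\rangle=2\sqrt2\,Cr\ge\tfrac17\min\{\Lambda\sqrt\delta,\sqrt\Lambda\}.$$

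Since $\max\{x/3,y/7\}\ge(x+y)/10$, one of the two constructions gives $\Delta(g)\ge\Psi/10$. ∎

**Proof of Theorem 5.** Put $\tilde M=TMT$. Conjugation by $T$ turns $M^{-1}\tilde M$ into its inverse. Hence its eigenvalues lie in $[(1+\theta)^{-1},1+\theta]$, and $\det M=\det\tilde M$.

Let $\mu$ and $\tilde\mu$ be the densities of $N(0,M)$ and $N(0,\tilde M)$. Then $K_M(x,z)=\int e^{i\omega^\top(x-z)}\mu(\omega)\,d\omega$, and $K_M(Tx,Tz)$ has the same form with $\tilde\mu$. Moreover,

$$\log\frac{\tilde\mu}{\mu}=\tfrac12\omega^\top(M^{-1}-\tilde M^{-1})\omega,\qquad\Big|\log\frac{\tilde\mu}\mu\Big|\le\tfrac\theta2\,\omega^\top M^{-1}\omega. \tag{14}$$

(a) If $\rho<\infty$, then $\int|f|^2\tilde\mu\le\rho\int|f|^2\mu$ for all $f$ in the complex span of the functions $e^{i\omega^\top x}-1$. This span is dense in $L^2(\mu+\tilde\mu)$. Indeed, if $h$ is orthogonal to it, then $h(\mu+\tilde\mu)$ has constant Fourier transform, and so it vanishes by the Riemann–Lebesgue lemma.

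Thus $\tilde\mu\le\rho\mu$ almost everywhere. But the quadratic form in (14) is unbounded above when $\theta>0$. Hence $\rho=\infty$ and $c(K_M)=1$.

(b) *Upper bound.* If $\theta R>1$, use (12), which needs only $K(x,x)\le1$. Otherwise, let $\Omega=\{\omega:\omega^\top M^{-1}\omega\le R\}$. Let $D_1$ and $D_2$ be the integrals of $e^{i\omega^\top(x-z)}(\mu-\tilde\mu)$ over $\Omega$ and over its complement.

By (14), $|\mu-\tilde\mu|\le(e^{\theta R/2}-1)\mu\le\theta R\mu$ on $\Omega$. So $\theta RK_M\pm D_1$ are positive semi-definite.

Under either density, $\omega^\top M^{-1}\omega$ is stochastically dominated by $2\chi_n^2$. Since $\mathbb E\exp(\chi_n^2/4)=2^{n/2}$,

$$|D_2|\le2\cdot2^{n/2}e^{-R/8}\le\theta^2/\Lambda.$$

Now apply Theorem 4(a) with $\eta=\theta R$ and $\delta=\theta^2/\Lambda$.

*Lower bound.* As $\theta>0$, we have $T\ne\pm I$. So there is $\xi$ with $T\xi=\varepsilon\xi$ and $\xi^\top M\xi=1$. Let $r^2=1/(2\Lambda)$ and $C=\Lambda/4$, and take the sample $(r\xi,+1),(-r\xi,-1)$.

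For either $\varepsilon$, we have $\bar w=2C(\phi(r\xi)-\phi(-r\xi))$. With zero bias, this gives

$$g(z)=\Lambda e^{-r^2/2}e^{-z^\top Mz/2}\sinh(r\,\xi^\top Mz).$$

All margins equal $\Lambda(1-e^{-2r^2})/2\le1/2$, so $g$ is optimal by (F1). For $\varepsilon=-1$, zero is the midpoint bias by Lemma 2(b). The function $\varepsilon g(Tz)$ is given by the same formula with $\tilde M$ in place of $M$.

Change coordinates so that $M=I$ and $\tilde M=I+B$. Then $\|B\|=\theta$, $|\xi|=1$ and $\xi^\top B\xi=0$. We have $g(z)-\varepsilon g(Tz)=\Lambda e^{-r^2/2}H(z)$, where

$$H(z)=e^{-|z|^2/2}\Big[\sinh(r\,\xi^\top z)-e^{-z^\top Bz/2}\sinh\big(r\,\xi^\top z+r\,\xi^\top Bz\big)\Big].$$

If $|B\xi|\ge\theta/4$, then $z=B\xi/|B\xi|$ is orthogonal to $\xi$, and $|H(z)|\ge r\theta/(4e)$.

Otherwise, $B$ differs from its compression to $\xi^\perp$ by a matrix of norm $|B\xi|<\theta/4$. So there is a unit vector $\zeta\perp\xi$ with $|\zeta^\top B\zeta|\ge3\theta/4$. Choose its sign so that $(\xi^\top B\zeta)(\zeta^\top B\zeta)\le0$, and take $z=\xi+\zeta$.

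Then $z^\top Bz$ has the sign of $\zeta^\top B\zeta$ and modulus at least $\theta/4$. The subtracted term in the bracket is at most $e^{-\theta/8}\sinh r$ if this sign is positive, and at least $e^{\theta/8}\sinh r$ if it is negative. Hence

$$|H(z)|\ge e^{-1}r(1-e^{-\theta/8})\ge\frac{r\theta}{9e}.$$

In both cases, $\Delta(g)\ge\Lambda e^{-1/4}r\theta/(9e)\ge\theta\sqrt\Lambda/50$. ∎

**Proof of Theorem 6.** A function $f:X\to\mathbb R^k$ satisfies $\sum_j\langle\xi_j,f(z_j)\rangle=0$ for all admissible families exactly when it is a constant in $\Gamma$. The average

$$\bar g(x)=\int\pi(\sigma)^{-1}g(\sigma x)\,d\sigma=\bar\Phi(x)^*w+\int\pi(\sigma)^{-1}\gamma\,d\sigma$$

is equivariant, and it equals $g$ if $g$ is equivariant. By Jensen's inequality, its loss in (8) is at most that of $g$.

(a) We have $w\perp V$ exactly when $(\Phi-\bar\Phi)^*w$ is a constant in $\Gamma$. By the preceding paragraph, this holds exactly when $\Phi^*w+\gamma$ is equivariant for some $\gamma\in\Gamma$.

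Let $(w,\gamma)$ be optimal, and assume $c_G<1$, since otherwise the bound is trivial. A component of $w$ orthogonal to $U+V$ contributes only a constant in $\Gamma$, so $w\in\overline{U+V}$.

Apply (F2) with $w_0=w$. The function $\Phi^*w^*-\bar\Phi^*w$ is annihilated by all admissible families. Hence $\bar g$ is a decision function with weight $w^*$. By convexity, the loss along the segment from $g$ to $\bar g$ is at most that of $g$. Optimality then gives $\langle w,w^*-w\rangle\ge0$, and so

$$\|w\|^2\le\langle(I-P_V)w,w^*\rangle\le\frac{\|(I-P_V)w\|\,\|w\|}{\sqrt{1-c_G^2}}.$$

This is the required bound.

(b) For an admissible family, take $x_j=z_j$ and $\ell_j(t)=-\langle\xi_j,t\rangle$. The bias drops out of (8), and the solution is $w=\sum_j\bar\Phi(z_j)\xi_j$. These vectors are dense in $U$, which proves optimality of $c_G$.

For $k=1$, integer $\xi_j$ already give a dense set of directions. Take $|\xi_j|$ copies of $(z_j,\operatorname{sgn}\xi_j)$. The hinge loss dominates the linear loss $C(1-y_it)$. For small $C$, the two agree on all training orbits at the zero-bias solution of the linear problem. That solution therefore also solves the hinge problem.

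(c) If $c_G=0$, then $w\in U$ by (a). Thus $w^*=w$, and $\bar g$ is optimal. If $c_G>0$, part (b) gives a problem whose unique optimal weight vector is not in $V^\perp$. ∎

**Proof of Theorem 7.** If $\phi_*(x)\ne0$, the sample $(x,+1),(0,-1)$ has the hard-margin solution $w=2\phi_*(x)/\|\phi_*(x)\|^2$, $\gamma=-1$. Indeed, this pair is feasible by the nearest-point property, and every feasible $w$ satisfies $\langle w,\phi_*(x)\rangle\ge2$. Symmetry of this solution means $\phi_*(x)\perp\mathcal A$.

Conversely, suppose that $\phi_*(x)\perp\mathcal A$ for all $x$. Both $\phi(x)$ and $\phi(Tx)$ differ from $\phi_*(x)$ by a multiple of $a(x)$, so both project onto $\phi_*(x)$ in $\mathcal A^\perp$. Replacing $w$ by $P_{\mathcal A^\perp}w$ therefore replaces the two margins of each pair by a convex combination of them. This preserves feasibility, so the minimum-norm solution lies in $\mathcal A^\perp$. ∎
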